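\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{assumption}{Assumption}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\e{\epsilon}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}

\begin{document}

\title{Lower Bounds for Stochastic Variational Inequalities with Jumps: The Costs of Noise and Discontinuity Do Not Add}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Stochastic Variational Inequalities with Jumps}
\institute{}
\maketitle

\begin{abstract}
This paper studies the cost of jumps in the mapping of a stochastic monotone variational inequality (VI) in $\R^n$. Mirror-prox methods attain a dual gap of order $(M+\sigma)/\sqrt T$ after $T$ oracle calls, where $M$ bounds the variation of the mapping and $\sigma^2$ bounds the noise variance. Without noise, cutting-plane methods make the contribution of $M$ decay exponentially in $T/n$. We prove that no method, deterministic or randomized, combines this decay with the noise term $\sigma/\sqrt T$. All results are for large $n$ and for mappings with $M\le 2n^3\sigma$. On the simplex, with variance measured in the $\ell_\infty$-norm, the worst-case gap is $\Omega(\sigma\sqrt{n/\ln n}\,T^{-5/6})$ for $n\le T\le n^{3/2}/\ln^2n$. Hence the rate $\sigma/\sqrt T$ is unattainable before $n^{3/2-o(1)}$ calls. The effect persists for maxima of at most $n$ affine functions, with exact function values and additive Gaussian noise. There, accuracy $\sigma/\sqrt n$ requires $\Omega(n^{6/5}/\ln n)$ calls on the simplex with isotropic noise, and $\Omega(n^{9/8}/\ln n)$ calls on the Euclidean ball with anisotropic noise. Noise alone, or jumps alone, cost only $\widetilde O(n)$ calls at this accuracy. In particular, stochastic convex minimization under a variance bound does not have complexity $\widetilde O(n+\sigma^2/\e^2)$.
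\end{abstract}

\section{Introduction}\label{sec:intro}

Variational inequalities (VIs) with monotone mappings include convex minimization, saddle-point problems and many equilibrium models~\cite{FP}. The mapping is often discontinuous, because it comes from a maximum of several functions, and it is often observed through random samples. Chakraborty and Nedi\'c~\cite{CN} treat both features under the growth condition
\begin{equation}\label{growth}
\|F(x)-F(x')\|_*\le L_\nu\|x-x'\|^\nu+M_\nu,\qquad\forall x,x'\in X.
\end{equation}
They show that a mirror-prox version of Popov's method~\cite{Popov} has an expected dual gap $O(1/\sqrt T)$ after $T$ iterations. The jump constant $M_\nu$ and the noise level $\sigma$ enter their bound in the same way. On a set of unit size, a tuned step gives the term $(M_\nu+\sigma)/\sqrt T$. This term is also present in the stochastic version~\cite{JNT} of mirror-prox~\cite{Nem04}, and in the recent universal methods of~\cite{CRSN}.

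The two parts of this term are optimal for different reasons. The part $\sigma/\sqrt T$ is statistical~\cite{NY,ABRW}. The classical lower bound $M_\nu/\sqrt T$, on the other hand, needs a dimension $n$ at least of the order of $T$~\cite{NY}. With exact evaluations, cutting-plane methods with accuracy certificates~\cite{NOR} need only $O(n\ln(nJ/\e))$ calls for accuracy $\e$, where $J$ bounds the mapping. Bundle-level methods likewise remove the polynomial dependence on the jump size when a convex function has few smooth pieces~\cite{ZS,LZ}. The noisy piecewise quadratic problem on the simplex in~\cite{CN} has few variables, few pieces and many iterations. For such problems one may hope to pay for the noise and for the jumps separately, that is, to use
\begin{equation}\label{additive}
\widetilde O\!\left(n+\sigma^2/\e^2\right)
\end{equation}
oracle calls, with only a logarithmic dependence on the jump size.

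The closest earlier work is by Marsden, O'Carroll, Sidford and Zhang~\cite{MOSZ}, on Lipschitz convex minimization in the Euclidean norm. They obtain~\eqref{additive} for noise that is spread evenly over all directions. Under a variance bound alone, their noise term has an extra factor $n$, and the validity of~\eqref{additive} was left open. The lower bounds known to us are all consistent with~\eqref{additive}.

Our constructions use several known ideas. Chains of hidden affine functions go back to Nemirovski~\cite{Nem94}. Marsden, Sharan, Sidford and Valiant~\cite{MSSV} combine such a chain with a term $\|Ax\|_\infty$ to obtain lower bounds for methods with limited memory. Our methods have unlimited memory, and it is the noise that keeps the matrix unknown. Showing a new direction only with small probability is a device of Arjevani et al.~\cite{Arj}.

\begin{table}[t]
\centering
\small
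\begin{tabular}{lllll}
\toprule
Mapping & Set & Noise & Gap$/\sigma$ at least & Above $T^{-1/2}$ until\\
\midrule
Monotone & Simplex & Bounded variance & $n^{1/2}T^{-5/6}$ & $T\approx n^{3/2}$\\
Subgradient & Simplex & Isotropic Gaussian & $(n/T)^{5/2}$ & $T\approx n^{5/4}$\\
Subgradient & Ball & Gaussian & $(n/T)^{4}$ & $T\approx n^{8/7}$\\
\bottomrule
\end{tabular}
\caption{Our lower bounds for large $n$ and $T\ge n$, up to constant and logarithmic factors. The mappings are bounded by $n^3\sigma$. Theorems~\ref{thm:vi} and~\ref{thm:convex} give the exact ranges of $T$.}
\label{tab:results}
\end{table}

\smallskip
\noindent\textbf{Contributions and flow of the paper:}
We show that~\eqref{additive} is false by a polynomial factor, both on the simplex and on the Euclidean ball. On the simplex, in the oracle model of~\cite{CN}, jumps of polynomial size keep every method from reaching the rate $\sigma/\sqrt T$ until about $n^{3/2}$ calls. Table~\ref{tab:results} lists the bounds. We do not prove matching upper bounds, and we do not claim that the exponents are sharp.

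All bounds come from one mechanism. The mapping hides its useful part unless the query nearly satisfies $\Theta(n)$ unknown linear equations. An exact oracle would show each equation once and for all. The noise obscures the coefficients, so a method has to restore the equations, at a cost of about $n/\ln n$ calls, each time it moves in a new direction. The rest of the mapping forces many such moves.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:gate} proves the bound on the number of moves and gives a way to build monotone mappings. Section~\ref{sec:vi} treats general monotone mappings, and Section~\ref{sec:convex} treats piecewise linear minimization with Gaussian noise. Section~\ref{sec:conclusion} concludes.

\smallskip
\noindent\textbf{Notations:}
We write $\la\cdot,\cdot\ra$ for the standard inner product, $\|\cdot\|_*$ for the dual norm, and $e_i$ for the coordinate vectors. For a positive definite $Q$, let $\|s\|_{Q^{-1}}^2=\la s,Q^{-1}s\ra$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The symbol $\widetilde O$ hides factors polylogarithmic in $n$, $\sigma/\e$ and $J/\e$. A term $o(1)$ tends to zero as $n\to\infty$, uniformly over the methods and over $T$ in the stated range.

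\section{Problem Formulation and Assumptions}\label{sec:problem}

Given a compact convex set $X\subset\R^n$ and a mapping $F:X\to\R^n$, we seek a Minty solution of VI$(X,F)$, that is, a point $x^*\in X$ with $\la F(z),z-x^*\ra\ge0$ for all $z\in X$. The quality of a point is measured by the dual gap function
\[
G(x)=\sup_{z\in X}\la F(z),x-z\ra .
\]
If $F$ is a subgradient selection of a convex function $f$, then $G(x)\le f(x)-\min_Xf$. A lower bound on $G$ is then also a lower bound on the objective error.

\begin{assumption}\label{as:set}
The set $X$ is the probability simplex in $\R^n$ with the norm $\|\cdot\|_1$, or the Euclidean unit ball in $\R^n$ with the norm $\|\cdot\|_2$.
\end{assumption}

\begin{assumption}\label{as:noise}
At a query $x\in X$, the oracle returns $\widehat F(x,\xi)$ for a fresh independent sample $\xi$. For a given $\sigma>0$ and all $x\in X$,
\[
\EXP{\widehat F(x,\xi)}=F(x),\qquad \EXP{\|\widehat F(x,\xi)-F(x)\|_*^2}\le\sigma^2 .
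\]
\end{assumption}

\begin{assumption}\label{as:map}
The mapping $F$ is monotone, i.e., $\la F(x)-F(x'),x-x'\ra\ge0$ on $X$, and $\|F(x)\|_*\le n^3\sigma$ on $X$.
\end{assumption}

Assumption~\ref{as:map} implies~\eqref{growth} with $M_\nu=2n^3\sigma$ and arbitrary $L_\nu$ and $\nu$. It also makes any logarithmic dependence on the jump size harmless.

A \emph{method with $T$ calls} chooses $T$ queries in $X$ and an output $\hat x\in X$. Each choice is a measurable function of a random seed and the earlier answers. The method may know $n$, $T$, $\sigma$ and the distribution from which we draw the instance. Its memory and computing time are unrestricted.

\section{Hidden Linear Equations}\label{sec:gate}

Throughout the paper, $n$ is large, $n\le T\le n^{3/2}$, and
\begin{equation}\label{params}
k=\lfloor n/5\rfloor,\qquad N=\left\lceil\frac{180\,T\ln n}{n}\right\rceil,\qquad \tau^2=\frac{2T}{k},\qquad \gamma=\sqrt{6\ln n}.
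\end{equation}
Thus $k\ge n/6$, $N\le181\,T\ln n/n\le n$, and $\tau^2\ln n\le N$.

\subsection{The Row Oracle}

Let $A$ be a $k\times p$ matrix with independent standard Gaussian entries and rows $a_1,\dots,a_k$. A query to the \emph{row oracle} is a pair $(s,b)\in\R^p\times\R^k$. The oracle finds the smallest index $i$ that maximizes $|b_i-\la a_i,s\ra|$, and it returns
\[
i,\qquad \la a_i,s\ra,\qquad a_i+\tau\zeta,
\]
where $\zeta\sim\mathcal N(0,I_p)$ is fresh. A strategy queries this oracle adaptively, and it may use auxiliary randomness that is independent of $A$ and of the oracle noise.

Our instances depend on $A$ only through the function
\begin{equation}\label{gate}
g(s,y)=\beta\,\|n^2y-As\|_\infty,\qquad \beta>0,
\end{equation}
which we call the \emph{gate}. Its subgradient is taken from the first active row, so it has the form $\pm\beta(-a_i,n^2e_i)$. One call to the row oracle at $(s,n^2y)$ gives $g(s,y)$ exactly. It also gives this subgradient with $\mathcal N(0,\beta^2\tau^2I_p)$ noise in the $s$-block.

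\subsection{Preliminary Results}

We first collect some standard facts. A \emph{sign vector} is a uniformly random element of $\{-1,1\}^p$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[i)] For a sign vector $u$ and a fixed $v$, the inequality $|\la u,v\ra|\le\gamma\|v\|_2$ fails with probability at most $2n^{-3}$.
\item[ii)] Let $u_1,\dots,u_m$ be independent sign vectors. With probability at least $1-2m^2/p$, for every $d\in\R^m$ there is $v$ with $\la u_j,v\ra=d_j$ for all $j$ and $\|v\|_2\le2\|d\|_2/\sqrt p$.
\item[iii)] If $Y\in\R^N$ is Gaussian with any mean and with covariance $\Sigma$, then for $r>0$,
\[
\Pr\left(\|Y\|_\infty\le r/2\right)\le e^{N/4}\det(I+2\Sigma/r^2)^{-1/2}.
\]
\item[iv)] If $B\succeq I$ and $0\preceq R\preceq\kappa I$, then $\det(B+R)\le(1+\kappa)^{\operatorname{rank}R}\det B$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. The next lemma is the source of all our bounds. It says that $T$ calls do not suffice to predict $As$ in $N$ essentially different directions.

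\begin{lemma}\label{lem:key}
Let $r\ge n^{-2}$. Suppose that, after $T$ calls to the row oracle, a strategy outputs pairs $(s_j,b_j)$, $j=1,\dots,N$, with $\|s_j\|_2\le1$. Let $Q_j=r^2I+\sum_{i\le j}s_is_i^\top$. Then the event
\begin{equation}\label{record}
\|s_j\|_{Q_{j-1}^{-1}}\ge3\quad\text{and}\quad\|b_j-As_j\|_\infty\le r/2\qquad\text{for all }j=1,\dots,N
\end{equation}
has probability at most $e^{-kN/4}$.
\end{lemma}

\begin{proof}
Fix the auxiliary randomness and a sequence $\iota\in\{1,\dots,k\}^T$. Consider the experiment in which call $t$ reports on row $\iota_t$, whether or not this row is maximal. We extend the strategy arbitrarily to the resulting histories. This experiment agrees with the true one whenever the true sequence of indices is $\iota$. It therefore suffices to bound the probability of~\eqref{record} in the modified experiment and to sum over $\iota$.

Let $n_i$ be the number of occurrences of $i$ in $\iota$. Each answer is a linear Gaussian measurement of one row, with a design determined by the past. By induction over the calls, the rows remain independent and Gaussian conditionally on all answers. Row $i$ has conditional covariance
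\[
(1+n_i/\tau^2)^{-1}\Pi_i,
\]
where $\Pi_i$ is the orthogonal projector onto the complement of the $n_i$ vectors $s$ at which this row was evaluated. At least $k/2$ rows satisfy $n_i\le2T/k=\tau^2$. For these rows the covariance is at least $\Pi_i/2$.

Conditionally on the answers, the matrix $S=[s_1,\dots,s_N]$ and the vectors $b_j$ are fixed. If the first condition in~\eqref{record} holds for all $j$, the matrix determinant lemma gives
\[
\det\left(I+S^\top S/r^2\right)=\frac{\det Q_N}{\det Q_0}=\prod_{j=1}^N\left(1+\|s_j\|^2_{Q_{j-1}^{-1}}\right)\ge10^N .
\]
The matrix $S^\top(I-\Pi_i)S$ is positive semidefinite, with rank at most $n_i$ and norm at most $N$. By Lemma~\ref{lem:basic}(iv),
\[
\det\left(I+S^\top\Pi_iS/r^2\right)\ge10^N(1+N/r^2)^{-n_i}.
\]
By Lemma~\ref{lem:basic}(iii), a row with $n_i\le\tau^2$ satisfies its $N$ inequalities in~\eqref{record} with conditional probability at most
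\[
e^{N/4}10^{-N/2}(1+N/r^2)^{n_i/2}\le e^{-0.9N}(1+N/r^2)^{n_i/2}.
\]
We multiply over these rows and sum over the $k^T$ sequences $\iota$. Since $k(1+N/r^2)\le n^6$, the total is at most $\exp(-0.45kN+6T\ln n)$. Finally, $6T\ln n\le kN/5$ by~\eqref{params}. \hfill$\square$
\end{proof}

The following construction produces a monotone mapping from an ordered list of convex functions. The weight of each function depends only on that function and its predecessors.

\begin{lemma}\label{lem:monotone}
Let $\phi_0,\dots,\phi_m$ be finite convex functions with subgradient selections $\phi_l'$, and let $\phi_0\ge0$. Define
\[
P_{-1}=0,\quad P_0=\min\{1,\phi_0\},\quad P_l=\max\{P_{l-1},\phi_l\}\ \ (l\ge1),\quad w_l=P_l-P_{l-1},
\]
and let $F=\sum_{l=0}^mw_l\phi_l'$. Then:
\begin{enumerate}
\item[i)] The mapping $F$ is monotone.
\item[ii)] If $x^\circ$ is feasible and $\phi_l(x^\circ)\le0$ for all $l$, then every feasible $x$ satisfies $G(x)\ge\frac12P_m\big((x+x^\circ)/2\big)^2$.
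\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i):} Let $\Delta$ denote the value at $x$ minus the value at $x'$. The weights are nonnegative, so convexity gives
\[
\la F(x)-F(x'),x-x'\ra\ge\sum_l\Delta w_l\,\Delta\phi_l .
\]
For $l\ge1$, the numbers $w_l$ and $P_l-\phi_l$ are nonnegative and have product zero. Hence $\Delta w_l\,\Delta(P_l-\phi_l)\le0$, that is, $\Delta w_l\,\Delta\phi_l\ge\Delta w_l\,\Delta P_l$. The last inequality also holds for $l=0$, because $t\mapsto\min\{1,t\}$ is nondecreasing and $1$-Lipschitz. Since $P_l=w_0+\dots+w_l$,
\[
\sum_l\Delta w_l\,\Delta P_l=\tfrac12(\Delta P_m)^2+\tfrac12\sum_l(\Delta w_l)^2\ge0 .
\]

\textit{Part (ii):} Let $z=(x+x^\circ)/2$, so that $x-z=z-x^\circ$. Then
\[
G(x)\ge\la F(z),z-x^\circ\ra\ge\sum_lw_l(z)\phi_l(z)\ge\sum_lw_l(z)P_l(z)\ge\tfrac12P_m(z)^2 .
\]
This completes the proof. \hfill$\square$
\end{proof}

\section{Lower Bound for Monotone Mappings}\label{sec:vi}

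In this section, $X$ is the simplex and $n\le T\le n^{3/2}/\ln^2n$.

\subsection{The mapping and its stochastic oracle}

Split the first $5k$ coordinates of a point of $X$ into blocks $s,y^+,y^-,v^+,v^-\in\R^k$, and set $y=y^+-y^-$ and $v=v^+-v^-$. This linear map sends $X$ onto
\[
\{(s,y,v): s\ge0,\ \|s\|_1+\|y\|_1+\|v\|_1\le1\}.
\]
A mapping $(F_s,F_y,F_v)$ on this set gives the mapping $(F_s,F_y,-F_y,F_v,-F_v,0)$ on $X$. Monotonicity, the dual gap and $\ell_\infty$-norms are preserved, so we work with $x=(s,y,v)$. Set
\[
\theta=\frac{N}{T^{1/3}},\quad h=\frac1{12N},\quad\eta=\frac1{24\sqrt N},\quad r=\frac{\theta h}{5}=\frac1{60T^{1/3}},\quad\beta=\frac2r,\quad\rho=\frac1{100T^{2/3}} .
\]
In our range $\theta\le181(\ln n)^{-1/3}$, so we may assume that $\theta\le1/2$.

Draw independently the matrix $A$ with $p=k$, uniform indices $\pi_1,\dots,\pi_{4N}$ in $\{1,\dots,k\}$, and sign vectors $u_1,\dots,u_{4N}\in\R^k$. Let $W(v)=3\gamma\|v\|_2/(\theta\eta)$. Let $F$ be the mapping of Lemma~\ref{lem:monotone} for the list
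\begin{align*}
\phi_0&=g(s,y), & \phi_1&=W(v)-1,\\
\phi_{2j}&=1-s_{\pi_j}/h, & \phi_{2j+1}&=1+\theta-\la u_j,v\ra/\eta,\qquad j=1,\dots,4N.
\end{align*}
We call $\phi_{2j}$ \emph{coordinate link} $j$ and $\phi_{2j+1}$ \emph{sign link} $j$. Since $s\ge0$, a coordinate link never exceeds $1$.

The oracle returns the sum of three terms.
\begin{enumerate}
\item[(a)] \emph{The exact term} is $F(x)$, except that the weight $w_l$ of each sign link is replaced by $(P_l-2)_+-(P_{l-1}-2)_+$.
\item[(b)] \emph{The sampled term} $Z$ is defined as follows. With probability $\rho$, draw $U$ uniformly from $[0,2]$. If $U>P_0(x)$, select the first $l\ge1$ with $\phi_l(x)>U$, if there is one. If a sign link is selected, set $Z=(2/\rho)\phi_l'$. In all other cases, $Z=0$.
\item[(c)] \emph{The Gaussian term} is $\mathcal N(0,\beta^2\tau^2I_k)$ in the $s$-block and zero elsewhere.
\end{enumerate}

A sign link $\phi_l$ is selected with probability $\frac\rho2(\min\{P_l,2\}-\min\{P_{l-1},2\})$. Therefore the oracle is unbiased. Moreover, $\EXP{\|Z\|_\infty^2}\le4/(\rho\eta^2)$, and the Gaussian term has mean square $\ell_\infty$-norm at most $C\beta^2\tau^2\ln n$. Hence Assumption~\ref{as:noise} holds with
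\begin{equation}\label{sigma0}
\sigma_0=C\sqrt N\,T^{1/3},
\end{equation}
where we take $C$ large enough that $\sigma_0\ge\beta$.

With probability $1-o(1)$, all entries of $A$ are at most $n^2$ in absolute value. The gate then contributes at most $\beta n^2$ to $\|F\|_\infty$. The other weights sum to at most $n$, and the other subgradients have $\ell_\infty$-norm at most $n$. Thus $\|F\|_\infty\le n^3\sigma_0$, and Assumption~\ref{as:map} holds with $\sigma=\sigma_0$.

\subsection{Lower bound on the dual gap function}

We say that a sign link is \emph{revealed} once it has been selected in term (b). The next lemma shows that a method is unlikely to reveal all of them.

\begin{lemma}\label{lem:hidden}
For every method with $T$ calls, the following holds with probability at least $0.98-o(1)$. Some sign link $j$ is never revealed, and the $v$-block of the output satisfies $|\la u_j,\hat v\ra|\le\gamma\|\hat v\|_2$.
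\end{lemma}

\begin{proof}
We define a \emph{reference run}, which uses the same randomness as the true run. At each call, let $j^*$ be the smallest index of an unrevealed sign link, with $j^*=\infty$ if there is none. In the reference run, all coordinate links $j>j^*$ are removed from the list before terms (a) and (b) are computed. For term (a), the unrevealed sign links are removed as well.

\smallskip\noindent\textit{Step 1: Unrevealed sign links are nearly constant.}
Count the output as query $T+1$. Let $\mathcal E$ be the event that, in the reference run, $|\la u_j,v\ra|\le\gamma\|v\|_2$ for every query and every $j$ that is unrevealed when the query is made.

Fix $j$, and modify the reference run by omitting sign link $j$ from term (b), so that it is never revealed. The modified run does not involve $u_j$. Its queries agree with those of the reference run up to and including the query that reveals $j$, and they all agree if $j$ is never revealed. Lemma~\ref{lem:basic}(i) now gives
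\[
\Pr(\mathcal E^c)\le8N(T+1)n^{-3}=o(1).
\]
On $\mathcal E$, an unrevealed sign link satisfies $|\phi_{2j+1}-1-\theta|\le\theta W/3$. Since $\theta\le1/2$, we obtain
\begin{equation}\label{cases}
1\le\phi_{2j+1}\le1+2\theta\le2\ \ \text{if }W\le3,\qquad
\max\{2,\phi_{2j+1}\}\le\phi_1\ \ \text{if }W>3 .
\end{equation}

\smallskip\noindent\textit{Step 2: The two runs coincide on $\mathcal E$.}
If $W>3$, then $\phi_1$ precedes and dominates every removed function, so the removal has no effect. Let $W\le3$. Sign link $j^*$ is then at least $1$. Thus the later coordinate links have weight zero and are never selected. All removed functions are at most $2$, so they do not affect the numbers $(P_l-2)_+$. The weights of the functions that precede sign link $j^*$ are also unchanged. Hence terms (a) and (b) are the same in both runs, and the claim follows by induction over the calls.

\smallskip\noindent\textit{Step 3: Few queries are recorded.}
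Call a query of the reference run \emph{costly} if it reveals sign link $j^*$ with $U<1-\theta$. At such a query, $P_0<U<1$, and coordinate link $j^*$ is at most $U$. Consequently,
\begin{equation}\label{costly}
\|n^2y-As\|_\infty<1/\beta=r/2,\qquad s_{\pi_{j^*}}>\theta h=5r .
\end{equation}
Start with $Q=r^2I$. At a costly query with $\|s\|_{Q^{-1}}\ge3$, \emph{record} the pair $(s,n^2y)$ and add $ss^\top$ to $Q$. Stop recording after $N$ records.

The reference run can be simulated with the row oracle, with all other variables treated as auxiliary randomness. Indeed, the row oracle gives $g$ exactly, and hence all weights. To produce the gate's contribution together with term (c), multiply the noisy subgradient by $w_0\le1$ and add independent Gaussian noise of variance $(1-w_0^2)\beta^2\tau^2$ in each $s$-coordinate. By~\eqref{costly}, $N$ records would satisfy~\eqref{record}. So Lemma~\ref{lem:key} shows that fewer than $N$ records are made, with probability $1-o(1)$.

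\smallskip\noindent\textit{Step 4: Few costly queries are unrecorded.}
Call a coordinate $i$ \emph{exposed} if the sum of $s_i$ over the records made so far exceeds $r$. At most $N/r$ coordinates are exposed at any time.

Suppose that a costly query reveals link $j$ and has $\|s\|_{Q^{-1}}<3$. With $i=\pi_j$, the Cauchy--Schwarz inequality and~\eqref{costly} give $25r^2<s_i^2\le9Q_{ii}$. Hence $Q_{ii}>2r^2$, and $\pi_j$ is exposed. There is no costly query between the moment when $j^*$ becomes $j$ and the query that reveals $j$. Thus $\pi_j$ was already exposed at that moment.

Up to that moment, the reference run does not involve $\pi_j$. For each $j$, this event therefore has probability at most $N/(rk)$. By Markov's inequality, it occurs for $N$ or more indices $j$ with probability at most
\[
\frac{4N}{rk}\le\frac{C\,T^{4/3}\ln n}{n^2}=o(1).
\]

\smallskip\noindent\textit{Step 5: Counting the revealed links.}
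Suppose that $\mathcal E$ holds and that an unrevealed sign link is selected. Then $\phi_1\le U\le2$, so $W\le3$, and~\eqref{cases} gives $U<1+2\theta$. If also $U<1-\theta$, the selected link must be $j^*$, because that link is at least $1$. The query is then costly. Thus every other query that reveals a link has $U\in[1-\theta,1+2\theta]$. The expected number of draws in this interval is $\frac32\theta\rho T=0.015N$. With probability at least $0.985$, there are fewer than $N$ of them.

Together with Steps 3 and 4, this shows that fewer than $3N$ of the $4N$ sign links are revealed, with the stated probability. The inequality for $\hat v$ is part of $\mathcal E$. \hfill$\square$
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:vi}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $X$ be the simplex in $\R^n$, $n\ge n_0$, $\sigma>0$, and $n\le T\le n^{3/2}/\ln^2n$. For every method with $T$ calls, there are a mapping and an oracle satisfying Assumptions~\ref{as:noise} and~\ref{as:map} such that, with probability at least $1/2$,
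\[
G(\hat x)\ge\frac{c\,\sigma}{T^{5/6}}\sqrt{\frac n{\ln n}}
=\frac{c}{\sqrt{\ln n}}\left(\frac{n^{3/2}}{T}\right)^{1/3}\frac{\sigma}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
We first construct a point $x^\circ$ for Lemma~\ref{lem:monotone}(ii). Let $s^\circ$ equal $h$ at the coordinates $\pi_1,\dots,\pi_{4N}$ and zero elsewhere, so $\|s^\circ\|_1\le1/3$. Let $y^\circ=As^\circ/n^2$. Since $\EXP{\|y^\circ\|_1}\le k/n^2$, we have $\|y^\circ\|_1\le1/4$ with probability $1-o(1)$.

In our range $N^2/k=o(1)$. By Lemma~\ref{lem:basic}(ii), with probability $1-o(1)$ there is $v^\circ$ such that $\la u_j,v^\circ\ra=(1+\theta)\eta$ for all $j$ and $\|v^\circ\|_2\le6\eta\sqrt{N/k}$. It follows that
\[
\|v^\circ\|_1\le\tfrac14,\qquad W(v^\circ)\le\frac{18\gamma}{\theta}\sqrt{\frac Nk}\le CT^{-1/6}\le\tfrac12 .
\]
Thus $x^\circ=(s^\circ,y^\circ,v^\circ)$ is feasible, $\phi_1(x^\circ)<0$, and all other functions in the list vanish at $x^\circ$.

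Let $j$ be given by Lemma~\ref{lem:hidden}, and let $z=(\hat x+x^\circ)/2$. If $W(\hat v)\le3$, then $\phi_{2j+1}(\hat x)\ge1$ as in~\eqref{cases}, so $\phi_{2j+1}(z)\ge1/2$. If $W(\hat v)>3$, the triangle inequality gives $\phi_1(z)\ge\frac12(3-\frac12)-1=1/4$. In both cases, Lemma~\ref{lem:monotone}(ii) yields $G(\hat x)\ge1/32$.

This inequality and Assumption~\ref{as:map} hold together with probability at least $0.98-o(1)$ over the instance and the run. Hence some fixed admissible instance has $G(\hat x)\ge1/32$ with probability at least $1/2$. We multiply the mapping and the oracle by $\sigma/\sigma_0$, and use~\eqref{sigma0} and $N\le181\,T\ln n/n$. \hfill$\square$
\end{proof}

\begin{remark}\label{rem:burnin}
Since $G\ge0$, Theorem~\ref{thm:vi} also bounds the expected dual gap. For any fixed $0<a<1$, it rules out a guarantee of the form
\[
\EXP{G(\hat x)}\le(\ln nT)^C\left(\frac{\sigma}{\sqrt T}+J\exp\left(-\frac{T}{n^{3/2-a}}\right)\right),\qquad J=\sup_X\|F\|_\infty .
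\]
To see this, take $T=\lceil n^{(3-a)/2}\rceil$. The exponential term is then negligible, while the lower bound exceeds $\sigma/\sqrt T$ by a factor $n^{a/6-o(1)}$.
\end{remark}

\section{Piecewise Linear Functions with Gaussian Noise}\label{sec:convex}

The mapping in Section~\ref{sec:vi} is not built as a subgradient, and its noise depends on the query. We now show that neither feature is needed to refute~\eqref{additive}. In this section, $F$ is a subgradient selection of a convex function $f$, and the oracle also returns the exact value $f(x)$.

\subsection{Lower bounds on the simplex and on the ball}

\begin{theorem}\label{thm:convex}
There are absolute constants $c>0$ and $n_0$ with the following property. Let Assumption~\ref{as:set} hold, $n\ge n_0$, $\sigma>0$, and $n\le T\le n^{5/4}/\ln^2n$. For every method with $T$ calls, there are a maximum $f$ of at most $n$ affine functions and an oracle $(f(x),F(x)+\xi)$, satisfying Assumptions~\ref{as:noise} and~\ref{as:map}, such that with probability at least $1/2$,
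\[
f(\hat x)-\min_Xf\ \ge\ G(\hat x)\ \ge\
\begin{cases}
c\,\sigma\left(\dfrac{n}{T\ln n}\right)^{5/2}&\text{on the simplex},\\[3mm]
c\,\sigma\left(\dfrac{n}{T\ln n}\right)^{4}&\text{on the ball}.
\end{cases}
\]
The noise $\xi$ is centered Gaussian, and its covariance depends only on $X$, $T$ and $\sigma$. On the simplex, the covariance is a multiple of the identity.
\end{theorem}

\begin{proof}
\textit{Step 1: The instance.}
We use variables $s\in\R^p$ and $y\in\R^k$, independent random vectors $u_0,\dots,u_N\in\R^p$ with $\|u_j\|_2=1$, a number $h>0$, and
\[
r=\frac h{9N},\qquad\beta=66N .
\]

\noindent\emph{Case of the simplex:} Let $p=k$ and $h=1/(16N)$. Each $u_j$ is a uniformly random coordinate vector. As in Section~\ref{sec:vi}, we write $s=s^+-s^-$ and $y=y^+-y^-$, so that $(s,y)$ ranges over the unit $\ell_1$-ball. The noise is $\mathcal N(0,2\beta^2\tau^2I_n)$ in the original coordinates. Assumption~\ref{as:noise} holds with $\sigma_0=CN^{3/2}$.

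\noindent\emph{Case of the ball:} Let $h=1/(32\sqrt N)$ and $p=\lceil\gamma^2N/r^2\rceil$. Then $p\le CN^4\ln n\le k$ in our range. Each $u_j$ is a sign vector divided by $\sqrt p$. The variables $(s,y)$ are the first $p+k$ coordinates. The noise is $\mathcal N(0,\beta^2\tau^2I_p)$ in the $s$-block and zero elsewhere. Assumption~\ref{as:noise} holds with $\sigma_0=CN^{7/2}$.

With an independent matrix $A$ and the gate~\eqref{gate}, define
\[
\ell_j(s)=-\la u_j,s\ra-9rj,\qquad f_t=\max\{g-3h,\ \ell_0,\dots,\ell_t\},\qquad f=f_N .
\]
The function $f$ has at most $2k+N+1\le n$ affine pieces. Its subgradient $F$ is taken from the first maximal function in this list. With probability $1-o(1)$, all rows of $A$ have Euclidean norm at most $n^2$. Taking $\sigma_0\ge\beta$, we then have $\|F\|_*\le2\beta n^2\le n^3\sigma_0$.

\smallskip\noindent\textit{Step 2: The reference run.}
Start with $Q=r^2I$. At a query $(s,y)$, let $\lambda=\|s\|_{Q^{-1}}$. Suppose that fewer than $N$ records have been made and that
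\[
\lambda\ge3\qquad\text{and}\qquad g(s,y)-3h\le2r\lambda .
\]
We then record the pair $(\tilde s,\tilde b)=(3/\lambda)(s,n^2y)$ and add $\tilde s\tilde s^\top$ to $Q$. Each query is answered using $f_t$, where $t$ is the number of records, including a possible record at this query.

A recorded pair satisfies $\|\tilde s\|_2\le1$, has $\|\tilde s\|_{Q^{-1}}=3$ before the update, and obeys
\[
\|\tilde b-A\tilde s\|_\infty\le\frac3\lambda\cdot\frac{3h+2r\lambda}{\beta}\le\frac{3h+6r}{\beta}\le\frac r2 .
\]
The reference run, with its exact values, can be simulated with the row oracle. On the simplex, this uses one further observation. Suppose that $q+\zeta$ is the noisy $s$-block, with $\zeta\sim\mathcal N(0,\beta^2\tau^2I)$, and let $\zeta'$ be an independent copy of $\zeta$. Then $(q+\zeta+\zeta',-q-\zeta+\zeta')$ has the required distribution in the coordinates $(s^+,s^-)$. By Lemma~\ref{lem:key}, fewer than $N$ records are made, with probability $1-o(1)$.

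\smallskip\noindent\textit{Step 3: Later directions are nearly orthogonal to the records.}
For $1\le j\le N$, stop the reference run at its $j$th record, before that query is answered. Let $\mathcal S_j$ be the list of the unscaled $s$-blocks of the recorded queries. If the run ends with fewer than $j$ records, append the $s$-block $\hat s$ of the output. The list $\mathcal S_j$ has at most $N$ entries, and it is independent of $u_j$. Let $\mathcal E$ be the event
\[
\sum_{s\in\mathcal S_j}\la u_j,s\ra^2\le r^2\qquad\text{for all }j=1,\dots,N .
\]
On the simplex, $\sum_{s\in\mathcal S_j}|\la u_j,s\ra|$ has mean at most $N/k$. Hence
\[
\Pr(\mathcal E^c)\le N^2/(rk)=144N^4/k=o(1).
\]
On the ball, $\gamma/\sqrt p\le r/\sqrt N$, and Lemma~\ref{lem:basic}(i) gives $\Pr(\mathcal E^c)\le2N^2n^{-3}=o(1)$.

\smallskip\noindent\textit{Step 4: The reference run is the true run on $\mathcal E$.}
It suffices to show that $\ell_j<f_t$ for all $j>t$ at every query answered with $f_t$. At the $t$th recorded query, $|\la u_j,s\ra|\le r$ for all $j\ge t$, so $\ell_j<\ell_t$ for $j>t$.

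Now consider an unrecorded query after $t<N$ records. For $j\ge t$, we have $\la u_j,Qu_j\ra\le2r^2$, and therefore
\[
|\la u_j,s\ra|\le\sqrt2\,r\lambda .
\]
If $\lambda<3$, then $\ell_t-\ell_j\ge(9-6\sqrt2)r>0$ for $j>t$. If $\lambda\ge3$, then the query failed the second condition for recording, so $g-3h>2r\lambda>\ell_j$.

\smallskip\noindent\textit{Step 5: The gap.}
By Steps 2--4, with probability $1-o(1)$ the true output satisfies $\hat s\in\mathcal S_N$ and $|\la u_N,\hat s\ra|\le r$. With probability $1-o(1)$, there is also a vector $s^\circ$ with
\[
\la u_j,s^\circ\ra=4h\ \ (j<N),\qquad\la u_N,s^\circ\ra=h,\qquad\|s^\circ\|\le1/2 .
\]
On the simplex, this holds whenever the $u_j$ are distinct. On the ball, it follows from Lemma~\ref{lem:basic}(ii). The point $x^\circ=(s^\circ,As^\circ/n^2)$ has norm at most $3/4$ with probability $1-o(1)$. At this point $\ell_N=-2h$, while all other pieces are at most $-3h$. Thus $F(x^\circ)=(-u_N,0)$, and
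\[
G(\hat x)\ge\la F(x^\circ),\hat x-x^\circ\ra\ge h-r\ge h/2 .
\]
As in Theorem~\ref{thm:vi}, we fix an admissible instance and rescale it by $\sigma/\sigma_0$. The ratio $h/\sigma_0$ is at least $cN^{-5/2}$ on the simplex and at least $cN^{-4}$ on the ball. \hfill$\square$
\end{proof}

\subsection{Consequences for the oracle complexity}

\begin{corollary}\label{cor}
Let $n$ be large and $\e=\sigma/\sqrt n$. Suppose that a method attains objective error or dual gap at most $\e$, with probability at least $2/3$, on all instances of the type described in Theorem~\ref{thm:convex}. Then it needs at least $cn^{6/5}/\ln n$ calls on the simplex, and at least $cn^{9/8}/\ln n$ calls on the ball.

For the objective error, the second bound also holds with unrestricted queries in $\R^n$, over the class of $n^3\sigma$-Lipschitz convex functions that have a minimizer in the Euclidean unit ball.
\end{corollary}

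\begin{proof}
For small $c$, these values of $T$ lie in the range of Theorem~\ref{thm:convex}, and its bounds exceed $\e$.

For the last claim, take the instance on the ball before rescaling. It has $f(0)=0$, and it is $B$-Lipschitz with $B=2\beta n^2$. Define
\[
\tilde f(x)=\max\left\{f(x),\ 8B\left(\|x\|_2-\tfrac34\right)-3h\right\}.
\]
For $\|x\|_2\ge1$, the second term exceeds $B\|x\|_2\ge\max\{f(x),0\}$. So the minimizers of $\tilde f$ lie in the unit ball, and outside this ball $\tilde f$ is a known function. Inside the ball, an oracle for $\tilde f$ is obtained from the oracle for $f$ by comparing exact values. Finally, $\tilde f\ge f$, $\tilde f(x^\circ)=f(x^\circ)$, and $8B\le n^3\sigma_0$. Step 5 above then gives an objective error of at least $h/2$. \hfill$\square$
\end{proof}

\begin{remark}
At the accuracy $\e=\sigma/\sqrt n$, each difficulty alone is mild. Without noise, the piecewise linear instances are solved exactly in at most $n+1$ calls. One repeatedly queries a minimizer of the maximum of the pieces seen so far, and each call either certifies optimality or shows a new piece. With noise, but with variation $O(\sigma)$, stochastic mirror-prox needs $\widetilde O(n)$ calls~\cite{JNT}. The superlinear cost in Corollary~\ref{cor} arises only when noise and large jumps are both present.
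\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the costs of noise and jumps in monotone VIs do not add. On the simplex in large dimension, with bounded-variance noise and jumps of polynomial size, no method attains the rate $\sigma/\sqrt T$ before $n^{3/2-o(1)}$ calls. For piecewise linear convex functions with exact values and Gaussian noise, the corresponding bounds are $n^{5/4-o(1)}$ on the simplex and $n^{8/7-o(1)}$ on the Euclidean ball. Hence the jump term in the bounds for stochastic mirror-prox cannot be replaced by the exponentially small term of deterministic cutting-plane methods. We leave open the sharp exponents, as well as the case $M_\nu=0$ with a large H\"older constant.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app}

\begin{proof}
\textit{Part (i):} By Hoeffding's inequality, the probability is at most $2e^{-\gamma^2/2}=2n^{-3}$.

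\textit{Part (ii):} Let $H$ be the Gram matrix of the vectors $u_j/\sqrt p$. Then $\EXP{\|H-I\|_F^2}=m(m-1)/p$. By Markov's inequality, $\|H-I\|_F\le3/4$ with probability at least $1-2m^2/p$. In that case $H\succeq I/4$, and the solution of least norm has $\|v\|_2^2=\la d,H^{-1}d\ra/p\le4\|d\|_2^2/p$.

\textit{Part (iii):} The event implies $\|Y\|_2^2/r^2\le N/4$. Its probability is therefore at most $e^{N/4}\EXP{\exp(-\|Y\|_2^2/r^2)}$. Diagonalize $\Sigma$, and apply in each coordinate the identity
\[
\EXP{e^{-V^2}}=(1+2a)^{-1/2}e^{-\mu^2/(1+2a)}\qquad\text{for }V\sim\mathcal N(\mu,a).
\]

\textit{Part (iv):} We have $\det(B+R)=\det B\,\det(I+B^{-1/2}RB^{-1/2})$. The matrix $B^{-1/2}RB^{-1/2}$ has the same rank as $R$ and norm at most $\kappa$. \hfill$\square$
\end{proof}

\end{document}
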